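\documentclass[a4paper,10pt]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tO}{\widetilde O}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Random polynomials with only real zeros]{The probability of only real zeros for random polynomials with generalized Gaussian or uniform coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find, up to a factor $1+o(1)$, the probability that a random polynomial of large degree has only real zeros, when its coefficients are i.i.d.\ with density proportional to $e^{-|t|^p}$, $p>0$, or with a positive Lipschitz density on $[-1,1]$. In the first family there is a phase transition at each of the points $p=2/m$, $m=1,2,\dots$.
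\end{abstract}

\maketitle

\section{Introduction}
Take i.i.d.\ real random variables $\xi_0,\dots,\xi_n$ with density $f$, and let $P_n(f)$ be the probability that all zeros of
\[
G(x)=\xi_0+\xi_1x+\dots+\xi_nx^n
\]
are real. An integral formula for it is due to Zaporozhets~\cite{Z04}. G\"otze, Kaliada and Zaporozhets~\cite{GKZ15} recovered it from the $n$-point correlation function of the real zeros: $P_n(f)=\frac1{n!}\int_{\R^n}\rho_n(\bx)\,d\bx$, where
\begin{equation}\label{rho}
\rho_n(\bx)=\prod_{j<k}|x_j-x_k|\int_\R|t|^n\prod_{k=0}^nf\big((-1)^{n-k}\sigma_{n-k}(\bx)t\big)\,dt
\end{equation}
and $\sigma_k$ are the elementary symmetric polynomials. They evaluated $\rho_n$ for exponential, Gaussian and uniform coefficients. In the first case one is left with a Selberg integral, and $P_n(f)$ is known exactly (see~\cite{Li11}, \cite{GZ16}). In the other two cases $\rho_n$ contains the $\ell_2$- or the $\ell_\infty$-norm of $(\sigma_0,\dots,\sigma_n)$ to the power $-n-1$, and this does not factorize. The other $\ell_p$-norms appear in~\cite{GKZ20}, in connection with counting algebraic numbers.

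How does the choice of the norm affect the probability, and what does $G$ look like when its zeros are all real? The large deviation principles for the zeros (see~\cite{B16}, \cite{BZ17}) do not answer this, since they ignore factors $e^{o(n^2)}$ and are the same for all these norms. Exact results are known for models in which the density of the zeros factorizes, such as real Ginibre matrices~\cite{E97} and polynomials with bounded roots~\cite{CH17}. We know of no asymptotic equivalent of $P_n(f)$ even for Gaussian $f$.

We obtain such an equivalent for every $0<p\le\infty$, together with the limit shape of the coefficients. The method is to write~\eqref{rho} as a reweighted \emph{circular orthogonal ensemble}. For $p\ne2$ the weight confines finitely many statistics of the zeros to shrinking windows, and we evaluate its mean by a local limit theorem (see Lemma~\ref{llt}).

\section{Main results}
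Consider the densities
\[
f_p(t)=\frac{e^{-|t|^p}}{2\Gamma(1+1/p)}\quad(0<p<\infty),\qquad f_\infty=\tfrac12\mathbf 1_{[-1,1]}.
\]
With the conventions $1/\infty=0$ and $\infty^0=1$, put
\[
\kappa=1-\frac1p,\quad \lambda=\max(1,2^{1/2-1/p}),\quad \ell=\sqrt{\frac{\pi n}8},\quad
v_p=\frac{(2\Gamma(1+1/p))^{n+1}}{\Gamma(1+(n+1)/p)}.
\]
Thus $v_p$ is the volume of the unit $\ell_p$-ball in $\R^{n+1}$. Let $H_m(y)=e^{y^2/2}(-d/dy)^me^{-y^2/2}$ be the Hermite polynomials. For $p<\infty$, let $\E_Y$ denote the average over $Y\sim N(0,1/p)$. For $p<2$, put $d=\lfloor2/p\rfloor$ and
\[
w_p(\beta_0,\dots,\beta_d)=\exp\Big(-\frac1p\,\E_Y\Big|\sum_{m=0}^d\beta_mH_m(Y)\Big|^p-\frac d2\,\beta_d^2\,\mathbf 1\{d=2/p\}\Big).
\]
Finally, let $c_l=\int_0^1e^{t^2}\cos(\pi lt)\,dt$ and
\begin{equation}\label{J}
J_n=\frac1{\sqrt3}\sum_{r,s\in\Z}(-1)^{(n+1)r+s}c_{r+s}c_{r-s}\,e^{-\pi^2r^2/2-\pi^2s^2/6}.
\end{equation}
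This number depends only on the parity of $n$.

\begin{theorem}\label{main}
For every fixed $0<p\le\infty$, as $n\to\infty$,
\[
P_n(f_p)\sim K_p\,e^{\kappa^2/2}\,n^{-\gamma_p}\,\frac{v_2}{v_p}\,\big(\lambda\,p^{1/(2p)}\ell^\kappa\big)^{n+1}\,2^{-n(n-1)/2},
\]
where
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
&\gamma_p&K_p\\\hline
0<p<2&\displaystyle\sum_{m=0}^{d}\Big(\frac1p-\frac m2\Big)&\displaystyle\frac2\pi\,\frac{\sqrt{d!}}{(2\pi)^{d/2}}\int_{\R^{d+1}}w_p(\beta)\,d\beta\\
p=2&0&1/\sqrt2\\
2<p<\infty&1/2&\displaystyle\sqrt{\frac{8p}{\pi(p-2)(3p-2)}}\\
p=\infty&1&4J_n/\pi
\end{array}
\]
\end{theorem}

The exponent $\gamma_p$ is discontinuous at $p=2$ and has a corner at each of the points $p=1,\frac23,\frac12,\dots$. The next theorem shows what changes there. When the zeros $x_1,\dots,x_n$ of $G$ are real, put
\[
\Theta=\arg G(i),\qquad b_m=\frac1m\Im\sum_{j=1}^n\Big(\frac{x_j+i}{x_j-i}\Big)^m,\quad m\ge1.
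\]
Let $s_k=(2k-n)/\sqrt n$ and $M_n=\lambda\,(8n/(\pi p))^{1/(2p)}$, with $M_n=\sqrt2$ for $p=\infty$.

\begin{theorem}\label{shape}
Let $f=f_p$, $0<p\le\infty$, and condition $G$ to have only real zeros. Then the following holds as $n\to\infty$.

{\rm(a)} In probability,
\[
\max_{0\le k\le n}\Big|\frac{\xi_k}{M_n}-e^{-s_k^2/2}\cos\Big(\frac{\pi k}2-\Theta\Big)\Big|\to0.
\]
The angle $\Theta$ modulo $2\pi$ converges in law to the uniform distribution on $\frac\pi2\Z$ if $p<2$, on the whole circle if $p=2$, and on $\frac\pi4+\frac\pi2\Z$ if $p>2$.

{\rm(b)} Suppose that $p<2$. Let $N$ be the integer nearest to $2\Theta/\pi$, and put $b_0=\pi N/2-\Theta$ and $\beta_m=n^{1/p-m/2}b_m$. Then $(\beta_0,\dots,\beta_d)$ converges in law to the distribution with density proportional to $w_p$, while $b_m$ converges in law to $N(0,1/m)$ for each fixed $m>d$. Moreover, in probability,
\[
\max_{k-N\ \mathrm{odd}}\Big|\frac{n^{1/p}\xi_k}{M_n}+\sin\frac{\pi(k-N)}2\;e^{-s_k^2/2}\sum_{m=0}^d\beta_mH_m(s_k)\Big|\to0.
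\]
\end{theorem}

So for $p>2$ the central coefficients have signs $++--$ and a common envelope. For $p<2$ the polynomial is nearly even or nearly odd. Its central coefficients are then alternately of order $n^{1/(2p)}$ and $n^{-1/(2p)}$, and the small ones trace out a random polynomial of degree $\lfloor 2/p\rfloor$.

For other densities on $[-1,1]$, a term of order $\sqrt n$ enters the exponent.

\begin{theorem}\label{lip}
Let the density $f$ be positive and Lipschitz on $[-1,1]$ and vanish elsewhere. Then
\[
P_n(f)\sim(2f(0))^{n+1}e^{\Lambda\sqrt n}P_n(f_\infty),\qquad
\Lambda=\frac14\int_\R\log\frac{f(e^{-y^2/2})f(-e^{-y^2/2})}{f(0)^2}\,dy.
\]
\end{theorem}

\section{Gaussian and uniformly distributed coefficients}
\subsection{Gaussian distribution}
For centered Gaussian coefficients, Theorem~\ref{main} reads
\[
P_n(f_2)\sim\frac{e^{1/8}}{\sqrt2}\Big(\frac{\pi n}4\Big)^{(n+1)/4}2^{-n(n-1)/2}.
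\]

\subsection{Uniform distribution}
By Stirling's formula,
\begin{equation}\label{unif}
P_n(f_\infty)\sim C_n\,n^{-3/2}\Big(\frac{\pi\sqrt e}2\Big)^n2^{-n^2/2},\qquad C_n=\sqrt{\frac{2e}\pi}\,J_n.
\end{equation}
We have $c_0\approx1.46265$, $c_1\approx-0.30798$, $c_2\approx0.11209$ and $c_3\approx-0.0553$. Since $|c_l|\le c_0$, the terms of~\eqref{J} with $|r|\ge2$ or $|s|\ge3$ add up to less than $10^{-5}$ in absolute value. This gives
\[
C_n\approx1.5967\quad(n\text{ even}),\qquad C_n\approx1.5974\quad(n\text{ odd}).
\]
The two constants are close but different.

For $1\le p\le\infty$, order the algebraic numbers of degree $n$ by the $\ell_p$-norm of their minimal polynomials over $\Z$. By~\cite[Theorems 3.1 and 4.1]{GKZ20}, the totally real ones have limiting proportion $P_n(f_p)$. Theorem~\ref{main} gives the asymptotics of this proportion in the degree, and~\eqref{unif} is the case of the naive height.

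\section{The $n$-point correlation function and the circular ensemble}
From now on $n$ is large. The positive constants $c,C$ do not depend on $n$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-M})$ for every $M$, and $\tO(\cdot)$ for a bound up to a fixed power of $\log n$.

Let $\bP$ and $\bE$ refer to the circular orthogonal ensemble: the angles $\theta_1,\dots,\theta_n\in(0,2\pi)$ have density
\[
\frac{\prod_{j<k}|\zeta_j-\zeta_k|}{(4\sqrt\pi)^n\,\Gamma(1+n/2)},\qquad\zeta_j=e^{i\theta_j}.
\]
For this normalization and for the classical substitution $x_j=\cot(\theta_j/2)$, that is, $\zeta_j=(x_j+i)/(x_j-i)$, see~\cite{F10}. Put
\[
Q(x)=\sum_{k=0}^nq_kx^k=\prod_{j=1}^n\Big(\cos\frac{\theta_j}2-x\sin\frac{\theta_j}2\Big),\qquad\Phi=\frac12\sum_{j=1}^n\theta_j.
\]
The zeros of $Q$ are the $x_j$, and $Q(i)=e^{-i\Phi}$. Define the weight
\[
W=\big(\lambda\,p^{1/(2p)}\ell^\kappa\,\|q\|_p\big)^{-n-1}.
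\]

\begin{proposition}\label{exact}
For $0<p\le\infty$,
\[
P_n(f_p)=\frac{v_2}{v_p}\big(\lambda\,p^{1/(2p)}\ell^\kappa\big)^{n+1}2^{-n(n-1)/2}\;\bE W.
\]
Given that its zeros are real, $G$ has the law of $\pm R\,Q/\|q\|_p$. Here the sign is symmetric, $R$ has the unconditional law of $\|\xi\|_p$, the angles have law $W\,d\bP/\bE W$, and the three are independent.
\end{proposition}
\begin{proof}
For $f=f_p$ the integral in~\eqref{rho} equals $\frac2{(n+1)v_p}\|(\sigma_k(\bx))_k\|_p^{-n-1}$. With $u_j=\sin(\theta_j/2)$ we have
\[
\|(\sigma_k(\bx))_k\|_p=\frac{\|q\|_p}{\prod_j u_j},\qquad|x_j-x_k|=\frac{|\zeta_j-\zeta_k|}{2u_ju_k},\qquad|dx_j|=\frac{d\theta_j}{2u_j^2}.
\]
The powers of $u_j$ cancel, and the duplication formula for $\Gamma$ gives
\[
\frac1{n!}\rho_n(\bx)\,d\bx=2^{-n(n-1)/2}\,\frac{v_2}{v_p}\,\|q\|_p^{-n-1}\,d\bP.
\]
Both claims follow, because the density of $\xi$ is a function of $\|\xi\|_p$, so that $\xi/\|\xi\|_p$ is symmetric and independent of $\|\xi\|_p$.
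\end{proof}

Let $t_m=\sum_j\zeta_j^m$ for $m\in\Z$, and put
\[
z_m=\frac{t_m}m=a_m+ib_m\quad(m\ge1),\qquad S=1+\sum_{m\ge1}2^{-m}|z_m|.
\]

\begin{lemma}\label{clt}
Any finite family of the variables $a_m,b_m$, $m\ge1$, converges in law to a family of independent $N(0,1/m)$ variables. Moreover, $\sup_n\bE e^{cS^2}<\infty$ for some $c>0$.
\end{lemma}
\begin{proof}
The first claim is~\cite[Theorem 2]{JM15}. Next, the zonal polynomials $Z_\mu$ form an orthogonal basis of the symmetric functions for the Jack scalar product with parameter $2$, in which $\langle t_m^k,t_m^k\rangle=(2m)^kk!$. By~\cite[Lemma 4.2]{JM15} they are also orthogonal in $L^2(\bP)$. They vanish if $\mu$ has more than $n$ parts, and otherwise
\[
\bE|Z_\mu|^2=\langle Z_\mu,Z_\mu\rangle\prod_{(r,s)\in\mu}\frac{n+2s-r-1}{n+2s-r}\le\langle Z_\mu,Z_\mu\rangle.
\]
Hence $\bE|t_m|^{2k}\le(2m)^kk!$ for all $n,m,k\ge1$. Minkowski's inequality yields $(\bE S^{2k})^{1/(2k)}\le1+\sqrt{2k}$, which implies the second claim.
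\end{proof}

Let $\phi_0=0$ if $p<2$ and $\phi_0=\pi/4$ if $p\ge2$. Define $b_0\in[-\pi/4,\pi/4)$ and $\nu\in\Z$ by
\[
\Phi=\phi_0+b_0+\pi\nu/2.
\]

\begin{lemma}[Local limit theorem]\label{llt}
Fix integers $D\ge2$ and $0\le r\le D$, and numbers $\alpha_0,\dots,\alpha_r>0$. Let $X=(a_1,\dots,a_D,b_{r+1},\dots,b_D)$, and let $X^\infty$ be its Gaussian limit. Suppose that $\Psi$ is continuous on $\R^{r+1}\times\R^{2D-r}$ and
\[
|\Psi(\beta,X)|\le C(1+|\beta|)^{-r-2}(1+|X|)^Ce^{-\kappa a_2}.
\]
Then
\[
n^{\alpha_0+\dots+\alpha_r}\,\bE\big[\Psi(n^{\alpha_0}b_0,\dots,n^{\alpha_r}b_r,X);\,\nu\text{ even}\big]\to\frac{\sqrt{r!}}{\pi(2\pi)^{r/2}}\int\E\Psi(\beta,X^\infty)\,d\beta,
\]
and the same holds for odd $\nu$. Also, $\Phi$ modulo $\pi$ is asymptotically uniform and independent of $(z_1,\dots,z_D)$.
\end{lemma}
\begin{proof}
We use the standard loop equations (cf.~\cite{J98}, \cite{L21}). The vector fields $V_m=-i\sum_j\zeta_j^m\,\partial/\partial\theta_j$ satisfy $V_mt_j=jt_{j+m}$. The density of $\bP$ is Lipschitz on the torus. Integrating by parts and using $\cot\frac{\theta_j-\theta_k}2=i\frac{\zeta_j+\zeta_k}{\zeta_j-\zeta_k}$, we get $\bE[V_mF]=-\bE[U_mF]$ for smooth $F$, where
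\[
U_0=0,\qquad U_m=\frac12\Big((n+m)t_m+\sum_{j=1}^{m-1}t_jt_{m-j}\Big),\qquad U_{-m}=-\overline{U_m}\qquad(m\ge1).
\]
The characters of $(\R/\pi\Z)\times\mathbb C^D$, evaluated at $(\Phi,z_1,\dots,z_D)$, are
\[
\chi=(\zeta_1\cdots\zeta_n)^{\omega_0}\exp\sum_{0<|j|\le D}\frac{\omega_jt_j}j,\qquad\omega_0\in\Z,\quad\omega_{-j}=\overline{\omega_j}.
\]
They satisfy $V_m\chi=\chi\sum_{|j|\le D}\omega_jt_{j+m}$. Since $t_0=n$, for $|m|\le D$ we obtain
\begin{equation}\label{loop}
n\omega_{-m}\,\bE[F\chi]=-\bE\Big[\Big(V_mF+U_mF+F\sum_{j\ne-m}\omega_jt_{j+m}\Big)\chi\Big].
\end{equation}

Call $F$ \emph{admissible} if it is $e^{-\kappa a_2}$ times a polynomial in a fixed finite set of the $t_j$, $j\ne0$, whose degree and coefficients are bounded uniformly in $n$ and $\omega$. In this case $\bE|F|\le C$ by Lemma~\ref{clt}, and $V_mF/n$, $U_mF/n$ and $V_0F$ are admissible. Choose $m$ so that $|\omega_{-m}|=|\omega|:=\max_j|\omega_j|$. For $|\omega|\ge1$, equation~\eqref{loop} gives
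\[
\bE[F\chi]=|\omega|^{-1}\bE[F'\chi]+n^{-1}\bE[F''\chi]
\]
with admissible $F',F''$. By iteration, for every $M$ and all $\omega$,
\begin{equation}\label{decay}
|\bE[F\chi]|\le C_M\big((1+|\omega|)^{-M}+n^{-M}\big).
\end{equation}
If $\omega$ is fixed and $\omega_0\ne0$, then~\eqref{loop} with $m=0$ shows that $\bE[F\chi]\to0$. The same is true for $F=1$, which proves the last claim of the lemma. If $\omega_0=0$, then $\bE[F\chi]$ converges to its Gaussian value for fixed $F$, by Lemma~\ref{clt}.

Now take $F=(1+|X|^2)^Le^{-\kappa a_2}$ with a large integer $L$. Let $\mu_n$ be the image of $F\,d\bP$ under $(\Phi\bmod\pi,z_1,\dots,z_D)$. Convolve $\mu_n$ with a smooth compactly supported probability density scaled to width $n^{-\alpha}$, where $\alpha>\max\alpha_m$. The Fourier transform of this mollifier is bounded by $1$, tends to $1$ pointwise, and has $L^1$-norm $O(n^{\alpha(2D+1)})$. By~\eqref{decay} with large $M$, the Fourier transform of the convolution converges in $L^1$. So the density of the convolution converges uniformly to $F/\pi$ times the limiting Gaussian density of $(z_1,\dots,z_D)$. In particular, it is uniformly bounded.

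The expectation in the lemma is the $\mu_n$-integral of $\Psi/F$, cut off at $|b_0|=\pi/4$. In the variables $\beta_m=n^{\alpha_m}b_m$ and $X$, the cut-off recedes to infinity and the convolution moves points by $o(1)$. Hence this integral lies between the integrals, against the convolution, of the infimum and the supremum of the integrand over balls of radius $o(1)$. Both functions tend to $\Psi/F$ pointwise, and they have a common integrable majorant if $L$ is large. Dominated convergence finishes the proof, since the $N(0,1/m)$ density at zero equals $\sqrt{m/(2\pi)}$.
\end{proof}

\section{Proof of Theorem~\ref{main}}
By Proposition~\ref{exact}, we have to show that
\begin{equation}\label{goal}
\bE W\sim K_p\,e^{\kappa^2/2}\,n^{-\gamma_p}.
\end{equation}
Note that $W=(\sqrt2\,\ell\|q\|_\infty)^{-n-1}$ for $p=\infty$, while for $p<\infty$
\[
W=\Sigma^{-(n+1)/p},\qquad\Sigma=\lambda^p\,\frac{\sqrt p}\ell\sum_{k=0}^n|\ell q_k|^p.
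\]

\subsection{The coefficients of $Q$}
Put
\[
y_k=\frac{2k-n+a_1}{\sqrt n},\qquad b=\frac{b_1}{\sqrt n},\qquad\tau_k=y_k+ib,\qquad\varepsilon_k=\frac{(1+|y_k|)^4S^{4/3}}n.
\]

\begin{lemma}\label{coef}
We have $\ell q_k=\Re(i^{-k}e^{-i\Phi}h_k)$, where the numbers $h_k$ satisfy the following uniform estimates.

{\rm(a)} Let $S\le n^{3/5}$. Then $h_k=e^{-\tau_k^2/2}(1+O(\varepsilon_k))$ if $|y_k|\le2\log n$, and $h_k=e^{b^2/2}O(n^{-\infty})$ if $|y_k|>\log n$.

{\rm(b)} Let $S\le\log n$ and $|y_k|\le\log n$. Then $h_k=r_ke^{-i\eta_k}$, where for each fixed $D\ge1$
\begin{align}
\log r_k&=-\frac{y_k^2}2+\frac1n\Big(\frac{b_1^2}2-a_2H_2(y_k)-\frac{H_4(y_k)}{12}\Big)+\tO(n^{-3/2}),\label{amp}\\
\eta_k&=\sum_{m=1}^D\frac{b_m}{n^{m/2}}\big(H_m(y_k)+\tO(n^{-1})\big)+\tO(n^{-(D+1)/2}).\label{phase}
\end{align}
\end{lemma}
\begin{proof}
A direct calculation gives
\[
Q(ie^{2is})=e^{-i\Phi}e^{ins}\,\Pi(s),\qquad\Pi(s)=\prod_j(\cos s-i\zeta_j\sin s).
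\]
Since $q_k=\frac1\pi\Re\int_0^\pi Q(e^{i\phi})e^{-ik\phi}\,d\phi$, we may take
\[
h_k=\frac1{\sqrt{2\pi}}\int_{|u|\le\pi\sqrt n/4}e^{-iu(2k-n)/\sqrt n}\,\Pi(u/\sqrt n)\,du.
\]
Assume that $S\le n^{3/5}$ and put $T=n^{1/8}$. The inequality $\log(1+x)\le x-x^2/4$, $|x|\le1$, shows that
\[
\log|\Pi(s)|^2=\sum_j\log(1+\sin2s\,\sin\theta_j)\le b_1\sin2s-\frac14\Big(\frac n2-a_2\Big)\sin^22s.
\]
As $|b|\le2n^{1/10}=o(T)$, the range $|u|>T$ contributes $O(e^{-cT^2})$ to $h_k$. This is absorbed by every error term in the lemma.

For complex $|u|\le2T$ put $w=i\tan(u/\sqrt n)$. The integrand equals $e^{-iu\tau_k-u^2/2}g(u)$, where
\[
\log g(u)=n\log\cos\frac u{\sqrt n}+\frac{u^2}2+\frac{iuz_1}{\sqrt n}-\sum_{m\ge1}z_mw^m=O\Big(\frac{S|u|^2+|u|^4}n\Big)=o(1).
\]
For $\psi$ holomorphic in this disc, let $I_\tau[\psi]=(2\pi)^{-1/2}\int_{-T}^Te^{-iu\tau-u^2/2}\psi(u)\,du$. If $|\tau|\le n^{1/9}$, shifting the segment of integration by $-i\tau$ gives
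\begin{equation}\label{shift}
\begin{gathered}
I_\tau[(iu)^m]=e^{-\tau^2/2}\big(H_m(\tau)+O(e^{-cT^2})\big),\\
|I_\tau[\psi]|\le C\,|e^{-\tau^2/2}|\,\psi^*(1+|\tau|),
\end{gathered}
\end{equation}
whenever $|\psi(u)|\le\psi^*(|u|)$ for a polynomial $\psi^*$ of bounded degree with nonnegative coefficients.

Take $\psi=g-1$. Since $(1+|b|)^2\le C(1+S^2/n)\le CS^{1/3}$, we get the first claim of~(a). For the second, note that for real $v,s$ and $u=v-is$,
\[
|e^{-iu\tau_k-u^2/2}|=\exp(vb-v^2/2-sy_k+s^2/2),
\]
and shift the segment to $s=\operatorname{sign}(y_k)\log n$.

Now let $S\le\log n$. Then
\[
g(u)=1-\frac{z_2(iu)^2}n-\frac{(iu)^4}{12n}+\tO\big((1+|u|)^8n^{-3/2}\big),
\]
and~\eqref{amp} follows from~\eqref{shift}. To find the argument, write the integrand as $e^{-iuy_k-u^2/2}g_0(u)e^{-iL(u)}$. Here $L=\sum_{m\ge1}b_mw^m$, and $g_0$ is obtained from $g$ by replacing each $z_m$ with $a_m$. For real $u$, the change $u\mapsto-u$ conjugates both $g_0$ and $L$. Hence $I_{y_k}[g_0\cos L]$ and $I_{y_k}[g_0\sin L]$ are real, and they equal $\Re h_k$ and $-\Im h_k$ up to $O(e^{-cT^2})$. Both $g_0\cos L$ and $g_0\sin L/L$ are $1+\tO((1+|u|)^4/n)$, and
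\[
L(u)=\sum_{m=1}^Db_m\Big(\frac{iu}{\sqrt n}\Big)^m\big(1+O(|u|^2/n)\big)+O\big(S|u|^{D+1}n^{-(D+1)/2}\big).
\]
By~\eqref{shift}, $e^{y_k^2/2}\Re h_k=1+\tO(1/n)$, and $-e^{y_k^2/2}\Im h_k$ equals the right-hand side of~\eqref{phase}. Their ratio is $\tO(n^{-1/2})$, so taking its arctangent changes it only by a factor $1+\tO(1/n)$.
\end{proof}

Below, $\sum'$ is a sum over those $k$ of one given parity for which $|y_k|\le\log n$. These $y_k$ have spacing $4/\sqrt n$. For $p<\infty$, $S\le n^{3/5}$ and a fixed polynomial $\psi$, Poisson summation gives
\begin{equation}\label{poisson}
\frac{\sqrt p}\ell\sideset{}{'}\sum\psi(y_k)e^{-py_k^2/2}=\E_Y\psi(Y)+O(n^{-\infty}).
\end{equation}

\subsection{A global bound for the weight}
\begin{lemma}\label{global}
For all configurations of the angles, $W\le\exp(CS^{7/4})$.
\end{lemma}
\begin{proof}
From $|Q(i)|=1$ we get $\|q\|_p\ge\|q\|_\infty\ge1/(n+1)$. So $W\le e^{Cn\log n}$, which suffices if $S>n^{3/5}$.

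Let $S\le n^{3/5}$ and $|y_k|\le\log n$, and put $\Omega=i^{-k}e^{-i\Phi}e^{-\tau_k^2/2}$. By Lemma~\ref{coef}(a),
\[
\ell q_k=\Re\Omega+O(\varepsilon_k|\Omega|),\qquad\ell q_{k\pm1}=\pm\Im\Omega-\frac{2\Im(\tau_k\Omega)}{\sqrt n}+O(\varepsilon_k|\Omega|).
\]
Here $|\tau_k|^2/n=O(\varepsilon_k)$ and $\varepsilon_k=o(1)$. Therefore
\[
\ell^2(q_k^2-q_{k-1}q_{k+1})=|\Omega|^2(1+O(\varepsilon_k))\ge e^{-y_k^2}(1-C\varepsilon_k).
\]
For $p=\infty$, choosing $k$ with $|y_k|\le1/\sqrt n$ gives $2\ell^2\|q\|_\infty^2\ge1-CS^{4/3}/n$. For $p<\infty$ we use
\[
|q_k|^p+\frac{|q_{k-1}|^p+|q_{k+1}|^p}2\ge|q_k|^p+|q_{k-1}q_{k+1}|^{p/2}\ge\lambda^{-p}\big(q_k^2+|q_{k-1}q_{k+1}|\big)^{p/2}.
\]
Summing over both parities and applying~\eqref{poisson}, we get $\Sigma\ge1-CS^{4/3}/n$. In both cases $W\le\exp(CS^{4/3})$.
\end{proof}

\subsection{Asymptotics of the weight}
For $\sigma=\pm1$ let
\[
\Delta_\sigma=\min\{|2k-n+a_1+\sigma b_1|:\ k\in\Z,\ (-1)^{k+\nu}=\sigma\}\in[0,2].
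\]
Define $W_0=\exp(\kappa^2/4-\kappa a_2-B)$, where
\[
B=\begin{cases}
\frac1p\,\E_Y\big|\sum_{m=0}^dn^{1/p-m/2}b_mH_m(Y)\big|^p,&p<2,\\[3pt]
\kappa b_1^2+\frac{p-2}2\,nb_0^2,&2\le p<\infty,\\[3pt]
b_1^2+\max_{\sigma=\pm1}\big(\sigma(b_2-nb_0)-\Delta_\sigma^2/2\big),&p=\infty.
\end{cases}
\]

\begin{lemma}\label{local}
Uniformly on the event $\{S\le\log n\}$,
\[
W=(1+o(1))W_0+O(n^{-\infty}).
\]
\end{lemma}
\begin{proof}
The coefficients with $|y_k|>\log n$ are $O(n^{-\infty})$. For the others,
\[
\ell q_k=r_k\cos\big(\phi_0+\tfrac\pi2(k+\nu)+b_0+\eta_k\big).
\]
Let $p<\infty$ and put $A=b_1^2/2+\kappa a_2-\kappa^2/4$. Suppose that $\psi$ has a H\"older continuous second derivative in a neighborhood of $[-\pi/4,\pi/4]$. Expand $\psi$ around $b_0$, and use~\eqref{amp}, \eqref{phase} with $D=2$, and~\eqref{poisson}. Since $\E_YH_2(Y)=-\kappa$ and $\E_YH_4(Y)=3\kappa^2$, we obtain
\begin{equation}\label{smooth}
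\begin{split}
\frac{\sqrt p}\ell\sideset{}{'}\sum r_k^p\,\psi(b_0+\eta_k)&=\psi(b_0)\Big(1+\frac{pA}n\Big)\\
&\quad+\frac1n\Big(\frac{b_1^2}{2p}\psi''(b_0)-\kappa b_2\psi'(b_0)+o(1)\Big).
\end{split}
\end{equation}

\emph{Case $2\le p<\infty$.} The function $|\cos|^p$ has the required smoothness. Adding the two parities, we see that $\Sigma$ equals the right-hand side of~\eqref{smooth} with
\[
\psi(t)=\tfrac12(1+\sin2t)^{p/2}+\tfrac12(1-\sin2t)^{p/2}.
\]
For $p=2$ we have $\psi\equiv1$, and the claim follows. For $p>2$ we have $\psi(t)\ge1+ct^2$ on $[-\pi/4,\pi/4]$, and $\psi(t)=1+\frac12p(p-2)t^2+O(t^4)$. If $|b_0|>n^{-1/2}\log^2n$, then $\Sigma\ge1+cn^{-1}\log^4n$, and both $W$ and $W_0$ are $O(n^{-\infty})$. Otherwise
\[
\Sigma=1+\frac pn\Big(A+\frac{p-2}2nb_0^2+\frac{p-2}{2p}b_1^2+o(1)\Big),
\]
which gives $W=(1+o(1))W_0$.

\emph{Case $p<2$.} Up to $O(n^{-\infty})$ we have $\Sigma=\Sigma_0+\Sigma_1$. The part $\Sigma_0$ comes from even $k+\nu$ and is given by~\eqref{smooth} with $\psi=\cos^p$. The part with odd $k+\nu$ is
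\[
\Sigma_1=\frac{\sqrt p}\ell\sideset{}{'}\sum r_k^p\,|\sin(b_0+\eta_k)|^p.
\]
Put
\[
\mathcal H=\sum_{m=0}^db_mn^{-m/2}H_m,\qquad\varrho=n^{-1/p}+\sum_{m=0}^d|b_m|n^{-m/2}.
\]
By homogeneity and compactness, $pB=n\E_Y|\mathcal H(Y)|^p\ge cn\varrho^p-C$.

Suppose first that $|b_0|>n^{-1/4}$. Then $\Sigma_1=(1+o(1))|\sin b_0|^p$, while
\[
\cos^pb_0\ge1-\sin^2b_0\ge1-2^{p/2-1}|\sin b_0|^p.
\]
So $\Sigma\ge1+cn^{-1/2}$, and both $W$ and $W_0$ are $O(n^{-\infty})$.

Now let $|b_0|\le n^{-1/4}$, so that $\varrho=O(n^{-1/4})$. Since $(d+1)/2>1/p$, formula~\eqref{phase} with $D=d$ gives
\begin{equation}\label{small}
\sin(b_0+\eta_k)=\mathcal H(y_k)+O(n^{-c}\varrho).
\end{equation}
The polynomial $\mathcal H/\varrho$ has bounded coefficients, and $|\cdot|^p$ is locally H\"older continuous. Comparing the sum with the integral, we therefore get, with a smaller $c$,
\[
\Sigma_1=pB/n+O(n^{-c}\varrho^p).
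\]
Also $\Sigma_0\ge1-C\varrho^2-Cn^{-1}\log^2n$, and $\varrho^2=o(\varrho^p)$. If $n\varrho^p>\log^3n$, it follows that $\Sigma\ge1+c\varrho^p$, and again $W$ and $W_0$ are $O(n^{-\infty})$. Otherwise $nb_0^2+b_1^2\le n\varrho^2=o(1)$, and~\eqref{smooth} yields
\[
\Sigma=1+\frac pn\big(\kappa a_2-\kappa^2/4+B+o(1)\big),
\]
as required.

\emph{Case $p=\infty$.} With $\epsilon(k)=(-1)^{k+\nu}$,
\[
2(\ell q_k)^2=r_k^2\big(1-\epsilon(k)\sin2(b_0+\eta_k)\big).
\]
If $n|b_0|>\log^3n$, choose $k$ with $|y_k|\le2/\sqrt n$ and $\epsilon(k)b_0<0$. Then $2(\ell q_k)^2\ge1+c|b_0|$, and both $W$ and $W_0$ are $O(n^{-\infty})$. Otherwise put $u_k=2k-n+a_1$. By~\eqref{amp} and~\eqref{phase},
\begin{align*}
n\log(\sqrt2\,\ell|q_k|)&=b_1^2+a_2-\tfrac14+\epsilon(k)(b_2-nb_0)\\
&\quad-\tfrac12\big(u_k+\epsilon(k)b_1\big)^2+\tO\big(n^{-1/2}+u_k^2/n\big).
\end{align*}
The maximum over $k$ is attained at $u_k=\tO(1)$, where the error is $o(1)$. Hence it equals $-\log W_0+o(1)$.
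\end{proof}

\subsection{Conclusion}
Lemmas~\ref{clt} and~\ref{global}, together with $W_0\le e^{CS}$, show that
\begin{equation}\label{tail}
\bE[W+W_0;\,S>\log n]=O(n^{-\infty}).
\end{equation}
Thus, by Lemma~\ref{local},
\begin{equation}\label{L1}
\bE|W-W_0|=o(\bE W_0)+O(n^{-\infty}),
\end{equation}
and it remains to prove~\eqref{goal} for $W_0$. In every case the limit of $a_2$ contributes the factor $\E e^{\kappa^2/4-\kappa a_2}=e^{\kappa^2/2}$. We compute the remaining factor, summing over both parities of $\nu$.

For $p=2$ it is $\E e^{-b_1^2/2}=1/\sqrt2$, by Lemma~\ref{clt}.

For $2<p<\infty$, Lemma~\ref{llt} with $r=0$ and $\alpha_0=1/2$ gives
\[
\frac2\pi\sqrt{\frac{2\pi}{p-2}}\,(1+2\kappa)^{-1/2}=K_p.
\]

For $p<2$, apply Lemma~\ref{llt} with $\alpha_m=1/p-m/2$, taking $r=d$ if $d<2/p$ and $r=d-1$ if $d=2/p$. The growth condition holds because $B\ge c|\beta|^p$. When $d=2/p$, the Gaussian density of $b_d$ produces the last term in $w_p$. In both cases we get $K_p$.

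For $p=\infty$, apply Lemma~\ref{llt} with $r=0$ and $\alpha_0=1$, separately for each residue of $n$ modulo $4$. The growth condition holds because $B\ge|\beta-b_2|-2$. We have
\[
\int_\R\exp\Big(-\max_{\sigma=\pm1}\big(\sigma(b_2-\beta)-\Delta_\sigma^2/2\big)\Big)\,d\beta=2e^{(\Delta_1^2+\Delta_{-1}^2)/4}.
\]
Let $\psi(x)=\exp(\frac14\operatorname{dist}(x,4\Z)^2)=\sum_lc_le^{i\pi lx/2}$; the series converges absolutely. Each parity of $\nu$ contributes
\[
\frac2\pi\,\E\big[e^{-b_1^2}\,\psi(a_1+b_1-n+2\nu)\,\psi(a_1-b_1-n+2\nu+2)\big],
\]
where $a_1,b_1$ are now independent standard Gaussian variables. Expand both factors, with indices $l$ and $l'$. The terms with odd $l+l'$ cancel under the exchange of $l$ and $l'$. In the others put $l=r+s$ and $l'=r-s$, and use
\[
\E e^{i\pi ra_1}=e^{-\pi^2r^2/2},\qquad\E e^{-b_1^2+i\pi sb_1}=3^{-1/2}e^{-\pi^2s^2/6}.
\]
The expectation equals $J_n$, so the total is $4J_n/\pi$. This completes the proof.\qed

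\section{Proof of Theorem~\ref{shape}}
Use the representation $G=tQ$, $t=\pm R/\|q\|_p$, from Proposition~\ref{exact}. Then $|t|e^{i\Theta}=te^{-i\Phi}$. By~\eqref{L1}, the conditional law of the angles is within $o(1)$ of $W_0\,d\bP/\bE W_0$ in total variation.

For $p\ne2$, apply Lemma~\ref{llt} as above, with $W_0$ multiplied by a bounded continuous function of $(\beta,X)$. We find that $b_0\to0$ in probability and that the parity of $\nu$ is asymptotically uniform. For $p=2$, the last claim of that lemma and the uniform integrability of $W_0$ show that $\Phi$ modulo $\pi$ is asymptotically uniform. The sign of $t$ is symmetric and independent of the angles, so this gives the limit law of $\Theta$. For $p<2$ the two definitions of $b_0$ agree almost surely, and the same application of Lemma~\ref{llt} gives the limit laws in~(b).

By~\eqref{goal} and~\eqref{tail}, with conditional probability tending to one we have $S\le\log n$ and $W\ge n^{-\gamma_p-1}$. Together with Lemma~\ref{global}, this shows that $W^{1/(n+1)}\to1$ in probability. Also $R^p/n\to1/p$ for $p<\infty$, and $R\to1$ for $p=\infty$. Hence, in probability,
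\[
\frac{|t|}\ell=R\,\lambda\,p^{1/(2p)}\ell^{-1/p}\,W^{1/(n+1)}=(1+o(1))M_n.
\]
By Lemma~\ref{coef}, on the event $\{S\le\log n\}$,
\[
\xi_k=\frac{|t|}\ell\,r_k\cos\Big(\frac{\pi k}2-\Theta+\eta_k\Big)\qquad\text{if }|y_k|\le\log n,
\]
and the other coefficients are $|t|\,O(n^{-\infty})$. Since $y_k-s_k$ and $\eta_k$ are $\tO(n^{-1/2})$, part~(a) follows from~\eqref{amp}. If $p<2$ and $k-N$ is odd, the cosine equals $-\sin(\pi(k-N)/2)\sin(b_0+\eta_k)$. The last claim of~(b) now follows from~\eqref{small}, because $n^{1/p}\varrho$ is tight.\qed

\section{Proof of Theorem~\ref{lip}}
Let $p=\infty$. The function $\varphi=\log(f/f(0))$ is Lipschitz on $[-1,1]$, and $\varphi(0)=0$. Extend $\bP$ by an independent symmetric sign and an independent variable $R$ with $R^{n+1}$ uniform on $[0,1]$. Put
\[
\xi=\pm Rq/\|q\|_\infty,\qquad Z=\sum_{k=0}^n\varphi(\xi_k)-\Lambda\sqrt n.
\]
By Proposition~\ref{exact},
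\[
P_n(f)=(2f(0))^{n+1}e^{\Lambda\sqrt n}P_n(f_\infty)\,\frac{\bE[We^Z]}{\bE W}.
\]
Recall that $\bE W$ is of order $1/n$. We must show that the last ratio tends to one. Since $|Z|\le Cn$, the event $\{S>n^{3/5}\}$ contributes $O(n^{-\infty})$ by Lemmas~\ref{clt} and~\ref{global}. So assume that $S\le n^{3/5}$.

We first record a summation formula. Let $F(y)=\varphi(\pm e^{-y^2/2})$. The sum of $F$ over a lattice $y+\delta\Z$ differs from $\delta^{-1}\int F$ by the integral of $F'$ against a bounded $\delta$-periodic sawtooth function with mean zero. As $F'\in L^1$, this difference tends to zero with $\delta$, uniformly in $y$. Apply this with $\delta=8/\sqrt n$ to the four residues of $k$ modulo $4$. The signs
\[
e_k=\sqrt2\cos\big(\tfrac\pi4+\tfrac\pi2(k+\nu)\big)
\]
are positive on two residues and negative on the other two. Thus, for any $4$-periodic shifts $\delta_k\in[-1,1]$,
\begin{equation}\label{riemann}
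\sum_{k=0}^n\varphi\big(\pm e_ke^{-(y_k+\delta_k)^2/2}\big)=\Lambda\sqrt n+o(1).
\end{equation}

Let $q'=\sqrt2\,\ell e^{-b^2/2}q$. By Lemma~\ref{coef}(a), for all $k$,
\begin{equation}\label{qprime}
q_k'=e_ke^{-y_k^2/2}\big(\cos(b_0+by_k)-\epsilon(k)\sin(b_0+by_k)+O(\varepsilon_k)\big)+O(n^{-\infty}),
\end{equation}
where $\epsilon(k)=(-1)^{k+\nu}$ as before. Choosing $k$ with $|y_k|\le2/\sqrt n$ and $\epsilon(k)b_0\le0$, we get $\|q'\|_\infty\ge1+c|b_0|-CS^{4/3}/n$. Therefore
\[
W\le\exp(CS^{4/3}-cn|b_0|).
\]
Formula~\eqref{qprime} also shows that $q'$ differs from the vector $(e_ke^{-y_k^2/2})_k$ by $O(|b_0|+S/\sqrt n)$ in $\ell_\infty$ and by $O(\sqrt n|b_0|+S)$ in $\ell_1$. Since $\xi=\pm Rq'/\|q'\|_\infty$ and $\|q'\|_\infty\ge1/2$, it follows from~\eqref{riemann} that
\[
|Z|\le C\big(S+\sqrt n\,|b_0|+\sqrt n\,(1-R)\big).
\]
Combine these two bounds with Lemma~\ref{clt} and with $\bP(1-R>t)\le e^{-nt}$. Up to an error $O(n^{-\infty})$, both $\bE[We^Z]$ and $\bE W$ may then be restricted to the event
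\[
S\le\log n,\qquad n|b_0|\le\log^3n,\qquad n(1-R)\le\log^3n.
\]
On this event~\eqref{qprime} becomes
\[
q_k'=e_ke^{-(y_k+\epsilon(k)b)^2/2}\big(1+\tO(1/n)\big)+O(n^{-\infty}).
\]
In particular $\|q'\|_\infty=1+\tO(1/n)$, so $\xi$ is within $\tO(n^{-1/2})$ in $\ell_1$ of the vector $\pm(e_ke^{-(y_k+\epsilon(k)b)^2/2})_k$. By~\eqref{riemann}, $Z=o(1)$ uniformly on this event, and the theorem follows.\qed

\end{document}
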